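\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\Pn}{(\mathcal{P}_N)}
\newcommand{\Pin}{(\mathcal{P}_\infty)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\problem}[2]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}\begin{center}{\large #1}\end{center}#2\end{minipage}}\end{center}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
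\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Fluctuations of Optimally Controlled\\ Mean-Field Dynamics Across Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents on the torus that choose their velocities so as to minimize a smooth mean-field cost, starting from independent positions with a continuous density. For long horizons the limit problem may have no Lipschitz optimal control, because the optimal flow tears the population apart along a shock set.

We prove that the optimal empirical measures still have a limit law at the scale $N^{-1/2}$, for every horizon and with no assumption on the shock set. This holds for all such costs that are convex in the measure, and for non-convex ones for almost every time-dependent external potential. The limit solves a fixed-point equation which contains a surface integral over the shock. It is Gaussian for almost every external potential, but can be non-Gaussian for smooth convex data. For variance maximization with bounded controls beyond the Lipschitz threshold, the shock divides the fluctuations of the final barycenter by $1+T$.
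\end{abstract}

\noindent\textit{Keywords:} Mean-Field Optimal Control, Central Limit Theorem, Shocks, Semiconcave Functions.

\section{Introduction}

Large systems of identical agents are commonly studied through their mean-field limit, in which the individual positions are replaced by a probability measure solving a continuity equation. For optimal control problems, this approximation has been justified by $\Gamma$-convergence in great generality, see e.g. \citet{FS,FLOS,CLOS}. One would then like to know how far the optimal finite system is from its limit, and what the error looks like.

For uncontrolled dynamics, the answer is the central limit theorem of \citet{BH}: the error has size $N^{-1/2}$ and solves the linearized equation. This theory requires a regular velocity field. Mean-field optimal controls are known to be Lipschitz in space for short horizons, under coercivity, or under displacement convexity \citep{GS,BRa,GM}. Some restriction of this kind is necessary. \citet{BRb} showed that maximizing the final variance admits no Lipschitz optimal control once the horizon $T$ reaches the penalization parameter $\lambda$: the population splits in two, and the Lipschitz constants of the discrete optimal controls blow up with $N$.

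In this article, we describe the fluctuations on the far side of this threshold. The difficulty can be seen on the variance problem. Sampling moves the splitting point by about $N^{-1/2}$, so that about $\sqrt N$ agents leave in the direction opposite to the one prescribed by the mean-field control. Their effect is as large as the sampling error, and no linearization along trajectories detects it. For general costs, the splitting takes place on a set which is only known to be rectifiable, and conjugate points may occur.

We work on a flat torus $\Td$ of arbitrary period, and fix $T>0$ and $s>d/2+2$. Curves of measures are seen as elements of $\Y$, and \emph{potentials} $\theta=(\theta^r,\theta^f)$ as elements of $\B$, where
\[
\Y:=C([0,T],H^{-s}(\Td)),\qquad \B:=C([0,T],C^2(\Td))\times C^2(\Td).
\]
A potential acts on paths and on curves of measures by
\[
\theta(\gamma):=\int_0^T\theta^r(t,\gamma(t))\dd t+\theta^f(\gamma(T)),\qquad
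\langle\theta,\mu\rangle:=\int_0^T\langle\theta^r(t),\mu(t)\rangle\dd t+\langle\theta^f,\mu(T)\rangle .
\]
Given an external potential $\ell\in\B$, we study the two following problems.

\problem{$\Pn$}{Minimize
\[
\frac1N\sum_{i=1}^N\int_0^TL(u_i(t))\dd t+\langle\ell,\mu_N\rangle+\int_0^TF(\mu_N(t))\dd t+G(\mu_N(T))
\]
over $u_1,\dots,u_N\in L^2([0,T],\R^d)$, where
\begin{itemize}
\item[$\diamond$] $\dot x_i(t)=u_i(t)$ and $x_i(0)=x_i^0$,
\item[$\diamond$] $\mu_N(t):=\frac1N\sum_{i=1}^N\delta_{x_i(t)}$.
\end{itemize}}

\problem{$\Pin$}{Minimize
\[
\int_0^T\!\!\int_{\Td}L(u(t,x))\dd\mu(t)(x)\dd t+\langle\ell,\mu\rangle+\int_0^TF(\mu(t))\dd t+G(\mu(T))
\]
over the pairs $(\mu,u)$, where
\begin{itemize}
\item[$\diamond$] $u$ is a Borel vector field and $\mu$ is a continuous curve of probability measures,
\item[$\diamond$] $\partial_t\mu+\nabla\cdot(u\mu)=0$ in the sense of distributions, and $\mu(0)=\rho\dd x$.
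\end{itemize}}

\noindent Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $L(u)=\sup_p(-p\cdot u-H(p))$, where $H:\R^d\to\R$ is convex and $C^2$ with bounded Hessian.
\item[(H2)] There is a $C^1$ map $f:H^{-s}(\Td)\to C^2(\Td)$ such that, for all probability measures $\mu,\nu$,
\[
F(\nu)-F(\mu)=\int_0^1\big\langle f(\mu+\tau(\nu-\mu)),\nu-\mu\big\rangle\dd\tau .
\]
The same holds for $G$, with a map $g$.
\item[(H3)] The points $x_1^0,x_2^0,\dots$ are independent, with a common continuous density $\rho$.
\end{itemize}
Hypothesis (H1) allows for $L(u)=|u|^2/2$, and for constrained costs such as $1-\sqrt{1-|u|^2}$ on the unit ball. Hypothesis (H2) covers smooth pair interactions and smooth functions of finitely many smooth moments. We set $\Theta(\mu):=(f(\mu(\cdot)),g(\mu(T)))$, which defines a $C^1$ map $\Theta:\Y\to\B$.

To state the result, consider a single agent which starts from $x$ and minimizes $\int_0^TL(\dot\gamma)\dd t+\theta(\gamma)$. The \emph{shock set} $\Sigma_\theta$ is the Lebesgue-null set of points with several optimal trajectories. We call it \emph{simple} if $\Hd$-almost each of its points has exactly two. For $x\notin\Sigma_\theta$ we denote the optimal trajectory by $\gamma^\theta_x$, and we put
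\begin{equation}\label{e-MR}
\Mc(\theta):=\int_{\Td}\delta_{\gamma_x^\theta(\cdot)}\,\rho(x)\dd x\in\Y,
\qquad
R_\theta(h):=\lim_{\eps\to0^+}\frac{\Mc(\theta+\eps h)-\Mc(\theta)}{\eps}.
\end{equation}
Theorem \ref{t-second} below shows that this limit exists in $\Y$ for \emph{all} $\theta,h\in\B$, and computes it as the sum of a bulk term and of an integral over $\Sigma_\theta$.

Finally, fix $\ell_0\in\B$ and linearly independent $e_1,e_2,\dots\in\B$ with dense span and $\sum_k\|e_k\|<\infty$. This sum may be as small as one likes. The words ``almost every $\ell$'' refer to the law of
\begin{equation}\label{e-random}
\ell=\ell_0+\sum_{k\ge1}\zeta_ke_k,\qquad \zeta_k\text{ independent and uniform on }[-1,1].
\end{equation}

\begin{thm}[Main result]\label{t-main}
Let $T>0$ and assume (H1)--(H3). The statements below hold
\begin{itemize}
\item[(a)] for every $\ell\in\B$, if $F$ and $G$ are convex along the segments $(1-\tau)\mu+\tau\nu$;
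\item[(b)] for almost every $\ell$, without any convexity assumption on $F$ and $G$.
\end{itemize}
Problem $\Pin$ has a unique optimal curve $\mu^*$. Set $\theta^*:=\ell+\Theta(\mu^*)$, $A:=D\Theta(\mu^*)$, $R:=R_{\theta^*}$ and $\gamma_x:=\gamma_x^{\theta^*}$. The sampling error
\[
\xi_N:=\sqrt N\Big(\frac1N\sum_{i=1}^N\delta_{\gamma_{x_i^0}(\cdot)}-\mu^*\Big)
\]
converges in law in $\Y$ to a centered Gaussian variable $\xi_\infty$. Let $(x_i^*(\cdot))$ be any measurable choice of minimizers of $\Pn$, with empirical measure $\mu_N^*$.
\begin{itemize}
\item[(i)] For each $\xi\in\Y$, the equation
\begin{equation}\label{e-limit}
y=\xi+R(Ay)
\end{equation}
has a unique solution $S(\xi)\in\Y$. One has $\sqrt N(\mu_N^*-\mu^*)-S(\xi_N)\to0$ in probability, and
\[
\sqrt N(\mu_N^*-\mu^*)\ \longrightarrow\ S(\xi_\infty)\qquad\text{in law in }\Y.
\]
\item[(ii)] If $\Sigma_{\theta^*}$ is simple, then $S$ is linear and the limit is Gaussian. This is so in case (b).
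\item[(iii)] The variables $N^{-1/2}\sum_{i=1}^N\|x_i^*-\gamma_{x_i^0}\|_{C^1([0,T])}$ are bounded in probability.
\end{itemize}
\end{thm}

By (iii), the discrete optimal controls are on average within $O(N^{-1/2})$ of the mean-field ones, although the latter may be discontinuous in the initial position. In Section \ref{s-examples} we solve \eqref{e-limit} for the variance problem, and we show that the limit in case (a) need not be Gaussian.

To our knowledge, no fluctuation theorem was available for deterministic mean-field control in the presence of shocks. The central limit theorem of \citet{DLR} concerns games with non-degenerate noise and a smooth master equation. The propagation of chaos results of \citet{CaSo} and \citet{AL} also deal with noisy dynamics. Convergence rates for the optimal \emph{values} are proved in \citet{BLOPW,CDJM,Munoz}, the first two of which cover deterministic problems.

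The closest precedents for our surface term are the central limit theorem of \citet{Pollard} for $k$-means and the second derivative of the semi-discrete transport functional \citep{KMT,BGL}. There, each point chooses among finitely many options and the interfaces are explicit. Shifts of shocks also appear in the sensitivity analysis of one-dimensional conservation laws \citep{BM,Ulbrich}. Here the choice ranges over all paths, the dimension is arbitrary, and no structure is imposed on the shock set. Our use of convexity to differentiate an asymptotic expansion is in the spirit of \citet{Niemiro}.

The article is organized as follows. Section \ref{s-prelim} collects facts on the single-agent problem and proves a stability estimate. We compute $R_\theta$ in Section \ref{s-second}, and study $\Pin$ and equation \eqref{e-limit} in Section \ref{s-Pin}. Section \ref{s-Pn} contains the proof of Theorem \ref{t-main} and the examples, and Section \ref{s-conclusion} concludes.

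\section{Optimal trajectories and shock sets}\label{s-prelim}

In this section, we study one agent in a given potential. Functions and measures on $\Td$ are identified with periodic ones on $\R^d$, and paths are lifted to $\R^d$. The letter $C$ denotes constants depending only on the data and on a bound $M$ for the norms of the potentials involved.

For $\gamma(t)=x+\int_0^tu$, we set
\[
J_\theta(x,u):=\int_0^TL(u(t))\dd t+\theta(\gamma),\qquad w_\theta(x):=\inf_uJ_\theta(x,u).
\]
We denote by $\Oc_\theta(x)$ the set of optimal trajectories. The \emph{covector} of $\gamma\in\Oc_\theta(x)$ is $p(\gamma):=\nabla_xJ_\theta(x,\dot\gamma)$. Let $X(\theta,x,p_0)$ be the first component of the solution of
\begin{equation}\label{e-ham}
\dot\gamma=-\nabla H(p),\qquad \dot p=-\nabla\theta^r(t,\gamma),\qquad (\gamma,p)(0)=(x,p_0).
\end{equation}
By Gr\"onwall's lemma, $X$ is $C$-Lipschitz with values in $C^1([0,T])$.

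\begin{prop}\label{p-basic}
The following hold.
\begin{itemize}
\item[(i)] $\Oc_\theta(x)$ is non-empty, and its elements satisfy $\gamma=X(\theta,x,p(\gamma))$. Distinct elements have distinct covectors and distinct endpoints in $\Td$.
\item[(ii)] If $(\theta_n,x_n)\to(\theta,x)$ and $\gamma_n\in\Oc_{\theta_n}(x_n)$, then a subsequence of $(\gamma_n,p(\gamma_n))$ converges in $C^1\times\R^d$ to $(\gamma,p(\gamma))$ for some $\gamma\in\Oc_\theta(x)$.
\item[(iii)] $w_\theta$ is $C$-Lipschitz, $w_\theta-\frac c2|\cdot|^2$ is concave for some $c\le C$, and each $p(\gamma)$ with $\gamma\in\Oc_\theta(x)$ is a supergradient of $w_\theta$ at $x$. Moreover, as $\eps\to0^+$,
\begin{equation}\label{e-danskin}
w_{\theta+\eps h}(x+\eps v)=w_\theta(x)+\eps\min_{\gamma\in\Oc_\theta(x)}\big(p(\gamma)\cdot v+h(\gamma)\big)+o(\eps).
\end{equation}
\item[(iv)] $\Sigma_\theta$ is the set where $w_\theta$ is not differentiable. It is covered by countably many Lipschitz graphs of dimension $d-1$.
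\item[(v)] If $\Gamma$ is such a graph, then for $\Hd$-almost every $y\in\Gamma$ the covectors of the elements of $\Oc_\theta(y)$ differ only by multiples of the unit normal $n(y)$.
\end{itemize}
\end{prop}

\begin{proof}
These facts are classical, see e.g. \citet{CS}, and we only recall the arguments. Minimizers exist since $L$ is convex, lower semicontinuous and grows at least quadratically. They solve \eqref{e-ham} with $p(T)=\nabla\theta^f(\gamma(T))$, which gives (i). Covectors are bounded, and (ii) follows by lower semicontinuity. The functions $J_\theta(\cdot,u)$ have uniformly bounded first and second derivatives, and \eqref{e-danskin} is Danskin's formula. This gives (iii) and the first claim of (iv). The second one is the theorem of \citet{Zajicek} on the non-differentiability set of convex functions. By Rademacher's theorem, the restriction of $w_\theta$ to $\Gamma$ is differentiable at almost every $y$. There, $v\mapsto\min_\gamma p(\gamma)\cdot v$ is linear on the tangent plane, which proves (v).
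\end{proof}

\subsection{A stability estimate}

Optimal trajectories depend discontinuously on the potential. The next lemma bounds their displacement under all perturbations of size $\eps$ by one function, whose integral is $O(\eps)$. Integral bounds on the oscillation of subdifferentials, akin to its second step, appear in \citet{CDM}.

\begin{lem}\label{l-stab}
Let $\|\theta\|\le M$. There are a measure $\kappa\ge\mathrm dx$ on $\Td$ of mass at most $C$, and probability densities $\chi_\eps$ supported in $\overline B_{C\eps}$, with the following property. Set $E_\eps:=\kappa*\chi_\eps$ for $0<\eps\le2M$. Then $E_\eps\le C/\eps$, and
\begin{equation}\label{e-stab}
|p(\gamma')-p(\gamma)|+\|\gamma'-\gamma\|_{C^1}\le\eps E_\eps(x)
\end{equation}
whenever $\|\theta'\|\le M$, $\|\theta'-\theta\|\le\eps$, $x\in\Td$, $\gamma\in\Oc_\theta(x)$ and $\gamma'\in\Oc_{\theta'}(x)$.
\end{lem}

\begin{proof}
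\emph{Step 1.} Write $p=p(\gamma)$, $p'=p(\gamma')$ and $p'-p=|p'-p|e$ with $|e|=1$. For $r>0$, let $z:=x-re$, pick $\sigma\in\Oc_\theta(z)$ and put $\bar p:=p(\sigma)$. Adding the inequalities $J_{\theta'}(x,\dot\gamma')\le J_{\theta'}(x,\dot\sigma)$ and $J_\theta(z,\dot\sigma)\le J_\theta(z,\dot\gamma')$ yields
\[
\big[J_\theta(x,\dot\gamma')-J_\theta(z,\dot\gamma')\big]-\big[J_\theta(x,\dot\sigma)-J_\theta(z,\dot\sigma)\big]\le(\theta'-\theta)(\sigma+re)-(\theta'-\theta)(\gamma').
\]
The left-hand side is at least $r(p'-\bar p)\cdot e-Cr(r+\eps)$. As $X$ is Lipschitz, the right-hand side is at most $C_1\eps(|p'-\bar p|+r+\eps)$ for some constant $C_1\ge1$. With $r:=2C_1\eps$, we obtain
\[
(p'-\bar p)\cdot e\le\tfrac12|p'-\bar p|+C\eps .
\]
Since $(p'-\bar p)\cdot e\ge|p'-p|-|\bar p-p|$, it follows that
\begin{equation}\label{e-step1}
|p'-p|\le3|\bar p-p|+C\eps .
\end{equation}

\emph{Step 2.} The function $\phi(y):=w_\theta(x)+p\cdot(y-x)+\frac c2|y-x|^2-w_\theta(y)$ is convex, non-negative and vanishes at $x$. It has the subgradient $p-\bar p-cre$ at $z$. Hence
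\[
|\bar p-p|\le cr+\frac1r\sup_{B_{2r}(x)}\phi\le cr+\frac{3^d}{r\,|B_{3r}|}\int_{B_{3r}(x)}\phi ,
\]
where we bounded $\phi(y)$ by its mean on $B_r(y)$. By Green's formula,
\[
\frac1{|B_{3r}|}\int_{B_{3r}(x)}\phi=\frac{(3r)^2}{2(d+2)}\,(\Delta\phi*\chi_\eps)(x),
\]
for a radial probability density $\chi_\eps$ supported in $\overline B_{3r}$. This mean is at most $Cr$, because $w_\theta$ is Lipschitz. The positive measure $\Delta\phi=cd-\Delta w_\theta$ does not depend on $x$, and its mass on $\Td$ is $cd\,|\Td|$. By \eqref{e-step1} and the Lipschitz continuity of $X$, we can take $\kappa:=C(1+cd-\Delta w_\theta)$.
\end{proof}

Let $\Kc$ be the set of $y\in\Y$ such that, for all smooth $\varphi$ and all $t,t'$,
\[
|\langle\varphi,y(t)\rangle|\le\|\varphi\|_{C^1},\qquad|\langle\varphi,y(t)-y(t')\rangle|\le|t-t'|\,\|\varphi\|_{C^2}.
\]
It is convex and symmetric, and it is compact in $\Y$ by the Rellich and Ascoli theorems. The pairing $\langle\cdot,\cdot\rangle$ extends continuously to $\B\times C\Kc$, and $\B$ separates the points of $C\Kc$. For two paths with speed at most $C$, one has $\delta_{\gamma'(\cdot)}-\delta_{\gamma(\cdot)}\in C\|\gamma'-\gamma\|_{C^1}\Kc$. Integrating \eqref{e-stab}, we get
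\begin{equation}\label{e-Mlip}
\Mc(\theta')-\Mc(\theta)\in C\|\theta'-\theta\|\,\Kc\qquad\text{for }\|\theta\|,\|\theta'\|\le M .
\end{equation}

\section{Second variation across shocks}\label{s-second}

In this section, we prove that the limit in \eqref{e-MR} exists. We fix $\theta\in\B$, drop it from the notation, and take $M=\|\theta\|+1$. For $h\in\B$ and $x\notin\Sigma$, let
\[
\psi_h(x):=h(\gamma_x),\qquad q^h_\eps(x):=\frac{w_\theta(x)+\eps\psi_h(x)-w_{\theta+\eps h}(x)}{\eps^2}\ \ge0 .
\]
Thus $\eps^2q_\eps^h(x)$ is what the agent gains by adapting its trajectory to the perturbation $\eps h$. It is a convex function of $h$.

For $x\notin\Sigma$, we denote by $\alpha_h(x)\in\R$ and $\beta_h(x)\in\R^d$ the derivatives in $\tau$ and in $p$, at the point $(0,x,p(\gamma_x))$, of the $C^1$ function
\[
\Psi(\tau,x,p):=h\big(X(\theta+\tau h,x,p)\big).
\]
They are bounded and continuous on $\Td\setminus\Sigma$. Note that $\alpha_h$ is quadratic in $h$, while $\beta_h$ and $\psi_h$ are linear.

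At a point $y$ as in Proposition \ref{p-basic}(v), the map $\gamma\mapsto p(\gamma)\cdot n(y)$ is injective on $\Oc(y)$. Let $\gamma^+$ be its minimizer and $\gamma^-$ its maximizer. For $\pm r>0$, we put
\begin{equation}\label{e-j}
j_h(y,r):=\max_{\gamma\in\Oc(y)}\Big[r\big(p(\gamma^\pm)-p(\gamma)\big)\cdot n(y)+h(\gamma^\pm)-h(\gamma)\Big].
\end{equation}
Its integral in $r$ does not depend on the orientation of $n(y)$. When $\Oc(y)$ has exactly two elements,
\begin{equation}\label{e-two}
\int_\R j_h(y,r)\dd r=\frac{\big(h(\gamma^+)-h(\gamma^-)\big)^2}{2\,|p(\gamma^+)-p(\gamma^-)|}.
\end{equation}

\begin{thm}\label{t-second}
Assume (H1), and let $\rho$ be continuous. For all $\theta,h\in\B$, the function $\psi_h$ has bounded variation, and $\int q_\eps^h\rho\dd x$ converges as $\eps\to0^+$ to
\begin{equation}\label{e-Q}
Q(h):=-\frac12\int_{\Td\setminus\Sigma}\rho\,\big(\alpha_h\dd x+\beta_h\cdot\mathrm dD\psi_h\big)+\int_\Sigma\rho(y)\int_\R j_h(y,r)\dd r\dd\Hd(y).
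\end{equation}
The function $Q$ is convex and G\^ateaux differentiable. The limit $R(h)$ in \eqref{e-MR} exists, and
\begin{equation}\label{e-R}
\langle k,R(h)\rangle=-Q'(h)k,\qquad R(h)-R(h')\in C\|h-h'\|\,\Kc
\end{equation}
for all $h,h',k\in\B$. The map $R$ is positively homogeneous, and it is linear if $\Sigma$ is simple.
\end{thm}

To prove \eqref{e-Q}, we may assume by homogeneity that $\|h\|\le1$. Write $w_\tau:=w_{\theta+\tau h}$ and $p_\tau:=\nabla w_\tau$. The function $\tau\mapsto w_\tau(x)$ is concave, and has the supergradient $h(\gamma)$ for any $\gamma\in\Oc_{\theta+\tau h}(x)$. Hence for almost every $x$,
\begin{equation}\label{e-rep}
q^h_\eps(x)=\frac1{\eps^2}\int_0^\eps\big[\Psi(0,x,p_0(x))-\Psi(\tau,x,p_\tau(x))\big]\dd\tau .
\end{equation}
Lemma \ref{l-stab} then gives, for $\eps\le1$,
\begin{equation}\label{e-dom}
0\le q^h_\eps\le CE_\eps\le C/\eps .
\end{equation}
Let $\omega$ be a weak limit of $q_\eps^h\dd x$ along a sequence $\eps\to0^+$. Since $E_\eps\dd x\rightharpoonup\kappa$, one has $\omega\le C\kappa$. We identify $\omega$ first outside $\Sigma$, and then on $\Sigma$.

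\subsection{The regular part}

Consider the vector field
\[
v_\eps:=\frac1{\eps^2}\int_0^\eps(p_\tau-p_0)\dd\tau=\nabla\Big(\frac1{\eps^2}\int_0^\eps(w_\tau-w_0)\dd\tau\Big).
\]
The function in parentheses is bounded, and converges almost everywhere to $\psi_h/2$ by \eqref{e-danskin}. Moreover $|v_\eps|\le E_\eps$ by \eqref{e-stab}. Therefore $\psi_h$ has bounded variation, $|D\psi_h|\le2\kappa$, and $v_\eps\dd x\rightharpoonup\frac12D\psi_h$.

Fix $x_0\notin\Sigma$ and $\eta>0$. By Proposition \ref{p-basic}(ii), $p_\tau(x)\to p_0(x_0)$ as $(\tau,x)\to(0,x_0)$. We expand $\Psi$ to first order in $(\tau,p)$ in \eqref{e-rep}, and use \eqref{e-stab} on the remainder. This gives an open neighborhood $U$ of $x_0$ on which, for small $\eps$,
\[
\big|q_\eps^h+\tfrac12\alpha_h(x_0)+\beta_h(x_0)\cdot v_\eps\big|\le\eta E_\eps\quad\text{almost everywhere}.
\]
We pass to the limit, and shrink $U$ so that $\alpha_h$ and $\beta_h$ oscillate by at most $\eta$ on $U\setminus\Sigma$. Then
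\[
\big|\omega+\tfrac12\alpha_h\dd x+\tfrac12\beta_h\cdot D\psi_h\big|\le3\eta\kappa\quad\text{as measures on }U\setminus\Sigma .
\]
Countably many such neighborhoods cover $\Td\setminus\Sigma$, and $\eta$ is arbitrary. Thus
\begin{equation}\label{e-reg}
\omega=-\tfrac12\big(\alpha_h\dd x+\beta_h\cdot D\psi_h\big)\quad\text{on }\Td\setminus\Sigma .
\end{equation}

\subsection{The shock part}

Let $\Gamma\subset\R^d$ be the graph of a Lipschitz function over a hyperplane $e^\perp$, with $|e|=1$. We orient it so that $n\cdot e$ is bounded below by a positive constant. Let $y\in\Gamma$ be as in Proposition \ref{p-basic}(v), and let $\pm r>0$.

Optimal trajectories issued from $y+\eps re$ converge to $\gamma^\pm$. Indeed, their covectors $\pi_\eps$ satisfy
\[
w_0(y)\le w_0(y+\eps re)-\eps r\,\pi_\eps\cdot e+C\eps^2r^2 .
\]
By \eqref{e-danskin}, every limit trajectory then minimizes $r\,p(\gamma)\cdot e$ over $\Oc(y)$, and the only minimizer is $\gamma^\pm$. Applying \eqref{e-danskin} to $w_0$ and to $w_\eps$, we deduce that along our sequence
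\begin{equation}\label{e-blow}
\eps\,q^h_\eps(y+\eps re)\longrightarrow j_h\big(y,r\,n(y)\cdot e\big)\quad\text{for almost every }(y,r)\in\Gamma\times\R .
\end{equation}
As $|h(\gamma)-h(\gamma')|\le C|p(\gamma)-p(\gamma')|$ on $\Oc(y)$, one has $j_h(y,r)=0$ for $|r|\ge C$. We can therefore fix $r_0$ so large that the limit in \eqref{e-blow} vanishes for $|r|\ge r_0$, and that the layer
\[
\Gamma_\eps:=\{y+\eps re:\ y\in\Gamma,\ |r|\le r_0\}
\]
contains $\Gamma+\operatorname{supp}\chi_\eps$.

In the layer, $\mathrm dx=\eps\,(n\cdot e)\dd r\dd\Hd(y)$ and $\eps q_\eps^h$ is bounded. By dominated convergence against compactly supported test functions,
\[
\mathbf 1_{\Gamma_\eps}q_\eps^h\dd x\rightharpoonup\Big(\int_\R j_h(\cdot,r)\dd r\Big)\Hd|_\Gamma .
\]
Outside the layer, \eqref{e-dom} reads $q_\eps^h\le C(\kappa|_{\R^d\setminus\Gamma})*\chi_\eps$. The limit of this part is thus bounded by $C\kappa|_{\R^d\setminus\Gamma}$, and gives no mass to $\Gamma$. Consequently
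\begin{equation}\label{e-sing}
\omega|_\Gamma=\Big(\int_\R j_h(\cdot,r)\dd r\Big)\Hd|_\Gamma .
\end{equation}
Countably many graphs cover $\Sigma$, so \eqref{e-reg} and \eqref{e-sing} determine $\omega$. The whole family $q_\eps^h\dd x$ therefore converges, and testing against $\rho$ proves \eqref{e-Q}.

\subsection{The response operator}

The function $Q$ is convex as a limit of convex functions, and $0\le Q(h)\le C\|h\|^2$. The first term in \eqref{e-Q} is a quadratic form. In the second, for fixed $y$ and $h$, the maximizer in \eqref{e-j} is unique at each $r\neq0$ where $j_h(y,\cdot)$ is differentiable, hence for almost every $r$. For such $r$, the convex function $\tau\mapsto j_{h+\tau k}(y,r)$ is differentiable at $0$, with a derivative that is linear in $k$. Its difference quotients for $|\tau|\le1$ are dominated by $j_{h+k}+j_{h-k}+j_h$. Hence $Q$ is G\^ateaux differentiable.

We state the last step in a form that also applies to empirical measures.

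\begin{lem}\label{l-resp}
Let $\eps_n\to0^+$, and let $\nu_n$ be probability measures with $\nu_n(\Sigma)=0$ such that
\begin{equation}\label{e-hyp}
\limsup_n\int E_{\eps_n}\dd\nu_n<\infty,\qquad\int q^k_{\eps_n}\dd\nu_n\to Q(k)
\end{equation}
for all $k$ in a dense subset of the unit ball of $\B$. Let $\|h\|<1$, and let $\sigma_{n,x}\in\Oc_{\theta+\eps_nh_{n,x}}(x)$ be measurable in $x$, where $\sup_x\|h_{n,x}-h\|\to0$. Then
\[
z_n:=\frac1{\eps_n}\int\big(\delta_{\sigma_{n,x}(\cdot)}-\delta_{\gamma_x(\cdot)}\big)\dd\nu_n(x)
\]
converges in $\Y$, and its limit $z$ is characterized by $\langle k,z\rangle=-Q'(h)k$ for all $k\in\B$.
\end{lem}

\begin{proof}
If $\sigma\in\Oc_{\theta+\eps h'}(x)$, using $\sigma$ as a competitor for $\theta+\eps(h'+k)$ gives
\begin{equation}\label{e-sub}
q_\eps^{h'+k}(x)-q_\eps^{h'}(x)\ge\eps^{-1}\big(k(\gamma_x)-k(\sigma)\big).
\end{equation}
By \eqref{e-stab}, the map $h'\mapsto q^{h'}_\eps(x)$ is thus $CE_\eps(x)$-Lipschitz on the unit ball. In particular, the convergence in \eqref{e-hyp} extends to all of this ball.

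Again by \eqref{e-stab}, the $z_n$ eventually lie in a fixed multiple of $\Kc$. Let $z$ be a limit point. We apply \eqref{e-sub} with $h'=h_{n,x}$ and the increment $\tau k$, and replace $h_{n,x}$ by $h$ on the left at the price of an error $o(1)E_{\eps_n}(x)$. Integrating against $\nu_n$ and passing to the limit, we find
\[
Q(h+\tau k)-Q(h)\ge-\tau\langle k,z\rangle
\]
for small $\tau$ of either sign. Hence $\langle k,z\rangle=-Q'(h)k$, which determines $z$.
\end{proof}

Taking $\nu_n=\rho\dd x$ and $h_{n,x}=h$ shows that $R(h)$ exists and satisfies the first relation in \eqref{e-R} when $\|h\|<1$. The general case follows by homogeneity, and the second relation follows from \eqref{e-Mlip}. If $\Sigma$ is simple, then $Q$ is a quadratic form by \eqref{e-two}, so that $R$ is linear. This ends the proof of Theorem \ref{t-second}.\hfill$\square$

\section{Solution of $\Pin$}\label{s-Pin}

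In this section, we show that in both cases of Theorem \ref{t-main},
\begin{equation}\label{e-U}
\Pin\text{ has a unique optimal curve }\mu^*,\text{ and }y\mapsto y-R(Ay)\text{ is injective on }\Y.\tag{U}
\end{equation}

By the superposition principle \citep[Theorem 8.2.1]{AGS} and Jensen's inequality, $\Pin$ has the same value and the same optimal curves as its Lagrangian version. In the latter, the unknown is a probability measure $\mathbf P$ on paths with initial marginal $\rho\dd x$, the control cost is $\iint L(\dot\gamma)\dd t\dd\mathbf P$, and $\mu$ is the curve of time marginals of $\mathbf P$. Minimizers exist by the direct method.

Let $\mathbf P$ be a minimizer, let $\theta:=\ell+\Theta(\mu)$, and let $\mathbf P'$ be the law of $\gamma^\theta_x$ under $\rho\dd x$. Differentiating the cost of $(1-\tau)\mathbf P+\tau\mathbf P'$ at $\tau=0$ gives $\int J_\theta(\gamma(0),\dot\gamma)\dd\mathbf P\le\int w_\theta\,\rho\dd x$. Thus $\mathbf P$ is concentrated on optimal trajectories, and $\mathbf P=\mathbf P'$. Every optimal curve therefore satisfies
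\begin{equation}\label{e-fix}
\mu=\Mc\big(\ell+\Theta(\mu)\big).
\end{equation}

\subsection{The case of convex costs}

Convexity of $F$ and $G$ implies the monotonicity condition of \citet{LL},
\begin{equation}\label{e-mono}
\big\langle\Theta(\mu_1)-\Theta(\mu_2),\mu_1-\mu_2\big\rangle\ge0
\end{equation}
for curves of probability measures. Uniqueness follows from their argument. If $\mu_1,\mu_2$ solve \eqref{e-fix}, with potentials $\theta_1,\theta_2$ and trajectories $\gamma^1_x,\gamma_x^2$, then
\[
\int\Big(\big[J_{\theta_1}(x,\dot\gamma^2_x)-w_{\theta_1}(x)\big]+\big[J_{\theta_2}(x,\dot\gamma^1_x)-w_{\theta_2}(x)\big]\Big)\rho\dd x=-\langle\theta_1-\theta_2,\mu_1-\mu_2\rangle\le0 .
\]
Both brackets are non-negative, so $\gamma_x^1=\gamma_x^2$ for $\rho\dd x$-almost every $x$, and $\mu_1=\mu_2$.

Suppose now that $y_1-R(Ay_1)=y_2-R(Ay_2)$. Put $h_i:=Ay_i$ and $z:=y_1-y_2=R(h_1)-R(h_2)$. We apply \eqref{e-mono} to $\mu_i=\Mc(\theta^*+\eps h_i)$, divide by $\eps^2$ and let $\eps\to0^+$. This gives
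\[
0\le\langle Az,z\rangle=-\big(Q'(h_1)-Q'(h_2)\big)(h_1-h_2).
\]
As $Q$ is convex, it follows that $Q(h_2)=Q(h_1)+Q'(h_1)(h_2-h_1)$. Then $h_2$ minimizes $h\mapsto Q(h)-Q'(h_1)h$, whence $Q'(h_2)=Q'(h_1)$ and $z=0$. This proves \eqref{e-U} in case (a).

\subsection{The case of general costs}

\begin{prop}\label{p-generic}
Assume (H1) and (H2), and let $\rho$ be continuous. For almost every $\ell$, property \eqref{e-U} holds and $\Sigma_{\theta^*}$ is simple.
\end{prop}

The proof combines a finite-dimensional reduction as in \citet{Smale} with a count of codimensions in the spirit of \citet{AAC} and \citet{BC}. See \citet{BN} for other generic properties of first-order mean-field problems.

\begin{proof}
\emph{Step 1: uniqueness.} The value of $\Pin$ is a concave function of each $\zeta_k$ in \eqref{e-random}, and $\langle e_k,\mu\rangle$ is a supergradient for every optimal curve $\mu$. Almost surely all the partial derivatives exist. The numbers $\langle e_k,\mu\rangle$ are then the same for all optimal curves, which therefore coincide.

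\emph{Step 2: the exceptional potentials.} Put $K:=\Theta\circ\Mc$ and $\Lambda:=\Id-K$, so that $\ell=\Lambda(\theta^*)$ by \eqref{e-fix}. The map $K$ is bounded, so $\theta^*$ stays in a fixed open ball $U\subset\B$. By Theorem \ref{t-second}, $K$ has the one-sided directional derivatives $K'_\theta(h)=D\Theta(\Mc(\theta))R_\theta(h)$.

For $\eta>0$, let $Z_\eta(\theta)$ be the set of points admitting three optimal trajectories whose endpoints are at mutual distance at least $\eta$. We define
\[
\mathcal D_0:=\{\theta\in U:\ K'_\theta(h)=h\text{ for some }h\neq0\},\qquad
\mathcal D_\eta:=\{\theta\in U:\ \Hd(Z_\eta(\theta))>0\}.
\]
If $\theta^*$ lies in none of the sets $\mathcal D_{1/m}$, $m\ge1$, then $\Sigma_{\theta^*}$ is simple by Proposition \ref{p-basic}(i), and $R$ is linear. If also $\theta^*\notin\mathcal D_0$, then $y=RAy$ implies $Ay=K'_{\theta^*}(Ay)$, hence $Ay=0$ and $y=0$. It thus suffices to show that $\Lambda(\mathcal D_0)$ and each $\Lambda(\mathcal D_\eta)$ have probability zero.

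These sets are analytic, hence universally measurable. Indeed, $\mathcal D_0$ is the projection of a Borel set of pairs $(\theta,h)$. The set $\mathcal D_\eta$ is Borel, because the Hausdorff content of the compact set $Z_\eta(\theta)$ is upper semicontinuous in $\theta$. Fix $\eta>0$. By Fubini's theorem, it is enough to find $\V=\operatorname{span}(e_1,\dots,e_n)$ such that $\Lambda(\mathcal D_0)$ and $\Lambda(\mathcal D_\eta)$ meet every translate $\ell_1+\V$ in a Lebesgue-null set.

\emph{Step 3: reduction to finite dimension.} By \eqref{e-Mlip} and the continuity of $D\Theta$, the quotients $(K(\theta)-K(\theta'))/\|\theta-\theta'\|$ with $\theta\ne\theta'$ in $U$ lie in a compact subset of $\B$. The identity of $\B$ is a limit of finite-rank operators, uniformly on compact sets: use Fej\'er means in $x$ and piecewise affine interpolation in $t$. Let $\delta\in(0,\frac12)$, to be chosen later. Since the $e_k$ have dense span, for all large $n$ there is a bounded linear map $P:\B\to\V$ such that $(\Id-P)K$ is $\delta$-Lipschitz on $U$.

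The map $\Phi:=\Id-(\Id-P)K=\Lambda+PK$ is then a bi-Lipschitz homeomorphism of $U$ onto an open set. Moreover $\Lambda(\theta)\in\ell_1+\V$ if and only if $\Phi(\theta)\in\ell_1+\V$. Such potentials are thus parametrized by $\theta_a:=\Phi^{-1}(\ell_1+a)$, where $a$ ranges over an open subset of $\V$, and
\begin{equation}\label{e-param}
\|(\theta_{a'}-\theta_a)-(a'-a)\|\le2\delta\|a'-a\| .
\end{equation}
The map $b(a):=\Lambda(\theta_a)-\ell_1$ is Lipschitz with values in $\V$, so it sends null sets to null sets.

\emph{Step 4: the set $\mathcal D_0$.} Suppose that $K'_{\theta_a}(h)=h\ne0$. Then $\Phi(\theta_a+\tau h)=\ell_1+a+\tau Ph+o(\tau)$ as $\tau\to0^+$. Since $\Phi$ is bi-Lipschitz, $Ph\neq0$ and $\theta_{a+\tau Ph}=\theta_a+\tau h+o(\tau)$. Hence $b(a+\tau Ph)=b(a)+o(\tau)$. So either $b$ is not differentiable at $a$, or $\det Db(a)=0$. By Rademacher's theorem and the area formula, the image under $b$ of all such points is null.

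\emph{Step 5: the set $\mathcal D_\eta$.} Let $Z:=\{(x,a):x\in Z_\eta(\theta_a)\}\subset\R^d\times\V$. For each of its points, choose three trajectories as in the definition of $Z_\eta$. We split $Z$ into countably many pieces, on each of which these trajectories (in the uniform norm) and their covectors stay within $\delta$ of one such triple $(\sigma_i,\pi_i)_{i=1,2,3}$.

Take $(x,a)$ and $(x',a')$ in the same piece, and let $(v,h)$ be their difference $(x'-x,a'-a)$. We use the $i$-th control of each point as a competitor for the other. Together with \eqref{e-param}, this gives
\[
\big|w_{\theta_{a'}}(x')-w_{\theta_a}(x)-\pi_i\cdot v-h(\sigma_i)\big|\le C\delta\,(|v|+\|h\|),\qquad i=1,2,3,
\]
with $C$ independent of $n$ and $\delta$. Consequently, the linear map
\[
\mathcal L:\R^d\times\V\to\R^2,\qquad\mathcal L(v,h):=\big((\pi_i-\pi_1)\cdot v+h(\sigma_i)-h(\sigma_1)\big)_{i=2,3},
\]
satisfies $|\mathcal L(v,h)|\le C\delta(|v|+\|h\|)$ on differences of points of the piece.

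There is a finite family of smooth functions, depending only on $\eta$, such that for any three $\eta$-separated points one of the functions equals $1$ at any prescribed point and $0$ at the other two. We view them as terminal potentials and approximate them in $\V$. For large $n$, this provides a right inverse $\mathcal L^\dagger$ of $\mathcal L$ with norm at most some $C_\eta$ independent of $n$ and $\delta$. We choose $\delta$ so that $CC_\eta\delta\le\frac12$, and then $n$.

The projection $\Id-\mathcal L^\dagger\mathcal L$ onto $\ker\mathcal L$ now shrinks distances within the piece by a factor at most $2$. Each piece is thus a Lipschitz image of a subset of $\R^{d+n-2}$, and $\mathcal H^{d+n-1}(Z)=0$. By the coarea inequality \citep[2.10.25]{Federer}, $\Hd(Z_\eta(\theta_a))=0$ for almost every $a$. The image of the exceptional set under $b$ is null, which ends the proof.
\end{proof}

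\section{Solutions of $\Pn$}\label{s-Pn}

In this section, we prove Theorem \ref{t-main}. Each agent of an optimal configuration solves a single-agent problem whose potential is close to $\theta^*$. We apply Lemma \ref{l-resp} at the unknown scale of this perturbation, and \eqref{e-U} then forces the scale to be $N^{-1/2}$.

\begin{lem}\label{l-agents}
There are potentials $\theta_N^i\in\B$ such that
\begin{equation}\label{e-own}
x_i^*\in\Oc_{\theta_N^i}(x_i^0),\qquad\|\theta_N^i-\ell-\Theta(\mu_N^*)\|\le C/N .
\end{equation}
If $\Pin$ has a unique optimal curve $\mu^*$, then $\mu_N^*\to\mu^*$ in $\Y$ almost surely.
\end{lem}

\begin{proof}
Let $m_{t,x}:=\mu_N^*(t)+\frac1N(\delta_x-\delta_{x_i^*(t)})$. Freezing the other agents, we see that $x_i^*$ is optimal for the potential $\ell+(NF(m_{t,x}),NG(m_{T,x}))$. By (H2),
\[
\nabla_x\big[NF(m_{t,x})\big]=\big(\nabla f(m_{t,x})\big)(x).
\]
The map $x\mapsto\delta_x$ is $C^1$ with values in $H^{-s}$, and $Df$ is bounded on the compact set of probability measures. This gradient is therefore within $C/N$ of $\nabla f(\mu_N^*(t))$ in $C^1(\Td)$, and it is continuous in $t$ for that norm. The same applies to $G$. Subtracting terms that do not depend on $x$, we obtain \eqref{e-own}.

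In particular, the paths $x_i^*$ are uniformly Lipschitz, so their empirical laws are relatively compact. By the law of large numbers, almost surely $\mu_N^*(0)\rightharpoonup\rho\dd x$, and the cost of the competitor $(\gamma_{x_i^0})_i$ converges to the value of $\Pin$. By lower semicontinuity, every limit of the empirical laws is then optimal for the Lagrangian problem. Its curve of marginals is $\mu^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-main}]
Property \eqref{e-U} holds by Section \ref{s-Pin}. By \eqref{e-R}, the map $y\mapsto R(Ay)$ is continuous and sends bounded sets to relatively compact ones. Schauder's invariance of domain theorem states that an injective perturbation of the identity of a Banach space by such a map is open, see \citet{GD}. Being positively homogeneous, $y\mapsto y-R(Ay)$ is then onto. It thus has a continuous and positively homogeneous inverse $S$.

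The curves $\delta_{\gamma_x(\cdot)}$ are bounded in the Hilbert space $H^1([0,T],H^{-s})$, which embeds continuously in $\Y$, and their mean is $\mu^*$. The central limit theorem in Hilbert spaces gives $\xi_N\to\xi_\infty$ in law.

\emph{Step 1: concentration at all scales.} Let $\|k\|\le1$, and let $\eps\in[N^{-1/2},1]$ be a power of $2$. The variables $E_\eps(x_i^0)$ and $q_\eps^k(x_i^0)$ associated with $\theta^*$ lie in $[0,C/\eps]$ and have mean at most $C$. Their variance is thus at most $C/\eps$. By Bernstein's inequality, their averages over $i\le N$ deviate from the mean by more than $\eta$ with probability at most
\[
2e^{-c_\eta N\eps}\le2e^{-c_\eta\sqrt N}.
\]
There are $O(\log N)$ values of $\eps$. We apply the Borel--Cantelli lemma and Theorem \ref{t-second}, for a countable dense set of $k$. Almost surely, $\nu_N:=\mu_N^*(0)$ then satisfies \eqref{e-hyp} along \emph{every} sequence of powers of two $\eps_N\to0$ with $\eps_N\ge N^{-1/2}$, and the upper limit in \eqref{e-hyp} is at most $C$. We fix such an outcome, for which also $\mu_N^*\to\mu^*$ and the points $x_i^0$ are distinct and outside $\Sigma_{\theta^*}$.

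\emph{Step 2: identification of the scale.} Let $d_N:=\|\mu_N^*-\mu^*\|_\Y+N^{-1/2}$ and $C_0:=1+2\|A\|$. Let $\eps_N$ be the power of $2$ in $[C_0d_N,2C_0d_N)$, and set
\[
v_N:=\frac{\mu_N^*-\mu^*}{\eps_N},\qquad c_N:=\frac1{\eps_N\sqrt N},\qquad z_N:=\frac1{N\eps_N}\sum_{i=1}^N\big(\delta_{x_i^*(\cdot)}-\delta_{\gamma_{x_i^0}(\cdot)}\big).
\]
Then $v_N=c_N\xi_N+z_N$, and $1/(2C_0)\le\|v_N\|+c_N\le1/C_0$. By \eqref{e-own}, uniformly in $i$,
\[
\theta_N^i=\theta^*+\eps_N\big(Av_N+o(1)\big),\qquad\|Av_N\|\le\tfrac12 .
\]
Lemma \ref{l-stab} and Step 1 give, for large $N$,
\begin{equation}\label{e-L1}
\frac1N\sum_{i=1}^N\|x_i^*-\gamma_{x_i^0}\|_{C^1}\le C\eps_N,\qquad z_N\in C\Kc .
\end{equation}

Consider a subsequence along which $\xi_N$ converges to some $\xi\in\Y$. Any further subsequence has one along which $v_N\to v$ and $c_N\to c_\infty$. Lemma \ref{l-resp} with $h=Av$ yields
\[
v=c_\infty\xi+R(Av),\qquad\text{that is,}\qquad v=c_\infty S(\xi).
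\]
If $c_\infty=0$ then $v=0$, which contradicts $\|v\|+c_\infty>0$. Hence $c_\infty>0$, and $\sqrt N(\mu_N^*-\mu^*)=v_N/c_N$ converges to $S(\xi)$.

\emph{Step 3: conclusion.} By Step 2 and the continuity of $S$, for each compact $\mathcal C\subset\Y$,
\[
\mathbf 1_{\{\xi_N\in\mathcal C\}}\big\|\sqrt N(\mu_N^*-\mu^*)-S(\xi_N)\big\|_\Y\longrightarrow0\quad\text{almost surely}.
\]
Since $(\xi_N)$ is tight, this proves (i). If $\Sigma_{\theta^*}$ is simple, then $R$ and $S$ are bounded linear maps, and (ii) follows with Proposition \ref{p-generic}. Finally, $\eps_N\sqrt N$ is bounded in probability by (i), so \eqref{e-L1} gives (iii).
\end{proof}

\begin{rmk}\label{r-weak}
In case (a), Theorem \ref{t-second} is used only at $\theta=\theta^*$. The continuity of $D^2H$ enters only in \eqref{e-reg}, near the values $p(t)$ taken along optimal trajectories issued from $\operatorname{supp}\rho$. The continuity of $\rho$ serves only to test the convergence to $\omega\le C\kappa$. Case (a) therefore remains true if $H$ is convex with Lipschitz gradient and is $C^2$ near those values, and if $\rho$ is bounded and continuous at $\kappa$-almost every point.
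\end{rmk}

\subsection{Examples}\label{s-examples}

\paragraph{Variance maximization.} We take the data of \citet{BRb} in the non-Lipschitz regime $0<\lambda<T$, with random initial positions. Thus $d=1$, $L(u)=u^2/2$ on $[-1,1]$, $F=0$, $\ell=0$, $G=-\Var/(2\lambda)$ and $\rho=\frac12\mathbf 1_{[-1,1]}$. As speeds are bounded, we may work on a large circle, and replace $x$ in the variance by a smooth periodic function equal to $x$ on $[-2-T,2+T]$. The cost $G$ is convex in the measure.

The solution of \eqref{e-fix} is given by $\gamma_x(t)=x+t\sign(x)$, with terminal potential $-x^2/(2\lambda)$. The only shock point in $[-1,1]$ is $0$, where $\gamma^\pm(t)=\pm t$ and $p(\gamma^\pm)=\mp T/\lambda$. All covectors satisfy $|p|\ge T/\lambda>1$, and $H(p)=|p|-\frac12$ for $|p|>1$. Since $w_{\theta^*}$ is smooth near $\pm1$, Remark \ref{r-weak} applies.

The controls are saturated, so $\alpha_h=0$ and $\beta_h=0$, and only the shock contributes to $Q$. With $a:=\langle x,y(T)\rangle$, the potential $Ay$ is the terminal cost $ax/\lambda$. By \eqref{e-two} and \eqref{e-R}, equation \eqref{e-limit} becomes
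\[
y(t)=\xi(t)-\frac a2\,(\delta_t-\delta_{-t}),\qquad\text{whence}\qquad a=\frac{\langle x,\xi(T)\rangle}{1+T}.
\]
The final barycenter of the optimal system therefore satisfies
\[
\frac1{\sqrt N}\sum_{i=1}^Nx_i^*(T)\ \longrightarrow\ \mathcal N\Big(0,\ \frac{\frac13+T+T^2}{(1+T)^2}\Big)\qquad\text{in law}.
\]
Linearizing along the trajectories would give the variance $\frac13+T+T^2$ instead. Moreover, $N^{-1/2}\sum_i(x_i^*(T)-\gamma_{x_i^0}(T))$ has a non-degenerate Gaussian limit, so the rate in Theorem \ref{t-main}(iii) is attained.

\paragraph{A non-Gaussian limit.} Let $d=1$, $T=1$, $L(u)=u^2/2$ and $F=0$, on a circle of length $20$. Let $\rho$ be continuous and supported in $[-1,1]$, with $\rho(0)>0$. We take $\ell^r=0$, and a smooth $\ell^f$ equal to $-y^2/2+y^2(y^2-1)^2$ on $[-2,2]$ and larger than $30$ on the rest of the circle.

In the potential $\ell$, an agent issued from $x\in[-1,1]$ moves at constant speed to a minimizer $y$ of $y^2(y^2-1)^2-xy$, and its covector is $x-y$. For $x\ne0$ the minimizer is unique, and $|y|$ increases strictly with $|x|$. For $x=0$ there are three minimizers, namely $-1$, $0$ and $1$.

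Let $\varphi$ be smooth and equal to $y^2-c_0$ on $[-2,2]$, with $c_0$ such that $\langle\varphi,\Mc(\ell)(1)\rangle=0$. For the convex cost $G(\mu):=\frac12\langle\varphi,\mu\rangle^2$, we have $\mu^*=\Mc(\ell)$ and $\theta^*=\ell$. With $h:=(0,\varphi)$, formula \eqref{e-j} gives $j_h(0,r)=(1-|r|)_+$ and $j_{-h}(0,r)=0$. Hence
\[
Q(h)-Q(-h)=\rho(0)>0 .
\]
The centered Gaussian variable $W:=\langle\varphi,\xi_\infty(1)\rangle$ has positive variance. Testing \eqref{e-limit} against $h$, we find
\[
\sqrt N\,\langle\varphi,\mu_N^*(1)\rangle\ \longrightarrow\ \frac{W_+}{1+2Q(h)}-\frac{W_-}{1+2Q(-h)}\qquad\text{in law},
\]
which is not Gaussian.

\section{Conclusions}\label{s-conclusion}

We have shown that the $N^{-1/2}$ fluctuations of optimally controlled agents can be described without a Lipschitz optimal control. For smooth costs on the torus and continuous initial densities, they converge for every horizon: always when the cost is convex in the measure, and for almost every external potential otherwise. The loss of regularity changes the limit equation, which acquires a term accounting for the agents that cross the shock. This term alters the covariance, and it can destroy Gaussianity when three optimal trajectories coexist along a hypersurface.

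Our proof uses the concavity of $w_\theta$ with respect to $\theta$, which holds because the agents interact through the cost only. We have not treated interactions in the dynamics, such as the non-local drifts of \citet{BRa}, nor non-smooth Hamiltonians beyond Remark \ref{r-weak}.

\end{document}
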